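\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Mis}{\textnormal{\textsc{MisErr}}}
\newcommand{\Abs}{\textnormal{\textsc{AbsErr}}}
\newcommand{\algo}{\textnormal{\textsc{AbstainMajority}}}
\newcommand{\ralgo}{\textnormal{\textsc{R-AbstainMajority}}}

\title{Weighted Majority Suffices for\\ Distribution-Free Sequential Prediction with Abstentions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential prediction on an i.i.d.\ stream from an unknown distribution, into which an oblivious adversary inserts any number of correctly labeled instances. The learner pays for every wrong prediction, but pays for an abstention only on an i.i.d.\ round. Yu and Blanchard proved that, for $\alpha\in[0,1/3]$, every class of VC dimension $d$ can be learned over $T$ rounds with $\Ocal(T^{3\alpha})$ mistakes and $\Ocal(d^2\log^{5/3}(T)\,T^{1-\alpha})$ expected paid abstentions. We give a proof of a stronger bound in less than a page. The learner is Weighted Majority, run on the labelings that the class induces on past instances. Each labeling votes for every label with which it can be continued, and the learner abstains when both labels have a majority. Earlier proofs track shattered sets. Ours needs only the Sauer--Shelah bound, Jensen's inequality and the symmetry of the i.i.d.\ rounds. With periodic restarts, the same lemma also yields the optimal tradeoff of Blanchard, Edelman, Goel, Narayanan and Yu.
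\end{abstract}

\section{Introduction}

In online classification, a learner is shown instances $x_1,\ldots,x_T$ one at a time and guesses each label before it is revealed. What can be learned depends on where the instances come from. If they are i.i.d., a function class $\Fcal$ is learnable as soon as its VC dimension is finite \cite{VC71,HLW94}. If they are arbitrary, its Littlestone dimension must be finite \cite{Lit88}, which already excludes thresholds on an interval.

\paragraph{Learning with injections and abstentions.}
Goel, Hanneke, Moran and Shetty \cite{GHMS23} proposed an intermediate model. An adversary injects correctly labeled instances into an i.i.d.\ stream with law $\mu$, and the learner may abstain on injected rounds for free. They showed that all VC classes are learnable when $\mu$ is known. For unknown $\mu$, structured classes are treated in \cite{GHMS23,EG26,Mon26}.

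The first result for all VC classes and unknown $\mu$ is the main theorem of Yu and Blanchard \cite[Theorem~1]{YB26}. For VC dimension $d$ and any $\alpha\in[0,1/3]$, it provides a learner whose misclassification and abstention errors against any oblivious adversary satisfy
\begin{equation}\label{eq:YB}
\Mis\lesssim T^{3\alpha}\quad\text{and}\quad \Ebb[\Abs]\lesssim d^2\log^{5/3}(T)\cdot T^{1-\alpha}.
\end{equation}
Their proof estimates shattering probabilities by medians of U-statistics, builds a weak learner for each guess of a set of clean rounds, and merges these learners by a layered boosting scheme.

Blanchard, Edelman, Goel, Narayanan and Yu \cite{BEGNY26} then found a much more direct argument, the simplest previous one we know of. It gives the optimal errors $\Ocal(T^\alpha)$ and $\Ocal(dT^{1-\alpha})$. Their potential is a weighted count of the subsets of the history that are shattered once their own labels are left out, with weights that depend on the ages of the points. They note that plain geometric weights suffice up to a logarithmic factor \cite[Section~1.2]{BEGNY26}.

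Both proofs inherit a mechanism from \cite{GHMS23}: a set that stays shattered under \emph{both} labels of a new point extends to a larger shattered set. This suggests the following question.
\begin{quote}
\emph{Must the learner keep track of shattered sets, or does a textbook online algorithm already know when to abstain?}
\end{quote}

\paragraph{Our contributions.}
We show that Weighted Majority \cite{LW94}, run on the labelings of the past instances, makes $\Ocal(T^\alpha)$ mistakes and has expected abstention error $\Ocal(d\log(T)\,T^{1-\alpha})$. This implies \eqref{eq:YB}. The proof has one lemma, which says that the \emph{wrong} label of a clean instance receives little weight. There is no estimation and no boosting. Compared with either potential of \cite{BEGNY26}, there are also no shattered sets, no leave-out version spaces, and no inequality linking the two labels. The class enters only through the Sauer--Shelah bound on the number of labelings.

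Restarting the learner periodically removes the logarithm for every fixed $\alpha<1$. The same lemma applies unchanged, so the optimal rate needs no analysis of age-dependent weights. The rates themselves are due to \cite{BEGNY26}; our contribution is the proof.

Several ingredients are borrowed. The rule of abstaining unless a mistake would shrink a potential is from \cite{GHMS23}. Pairing it with a symmetric potential and exchangeability follows \cite{GHMS23,EG26}, and most closely \cite{BEGNY26}, which introduced geometric weights to this problem. The leave-one-out argument is classical \cite{HLW94}, and our use of Jensen's inequality is the usual bound on the mean loss under exponential weights. Exponentially weighted votes with abstention were studied for i.i.d.\ batch learning in \cite{FMS04}. Experts are rebuilt from earlier blocks of time in \cite{LM12,Mon26}, and \cite{BEGNY26} resets the version space periodically to handle censored feedback.

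\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} gives the results and the learner. Section~\ref{sec:weights} presents the lemma, Section~\ref{sec:restart} adds restarts, and Section~\ref{sec:conclusion} concludes. The complete proof of \eqref{eq:YB} consists of the two facts \eqref{eq:range} and \eqref{eq:step}, together with Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Learning protocol.}
The learner knows a class $\Fcal\subseteq\{0,1\}^{\Xcal}$ and a horizon $T$. Before the first round, an \emph{oblivious} adversary secretly chooses a distribution $\mu$ on $\Xcal$, a target $f^\star\in\Fcal$, a set $C\subseteq[T]$ of \emph{clean} rounds, and the injected instances $(x_t)_{t\notin C}$. If these choices are random, we condition on them. The instances $(x_t)_{t\in C}$ are drawn i.i.d.\ from $\mu$. In round $t$, the learner sees $x_t$, outputs $\hat y_t\in\{0,1,\perp\}$, where $\perp$ is an abstention, and then sees $y_t=f^\star(x_t)$. Its errors are
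\[
\Mis:=|\{t\in[T]:\hat y_t=1-y_t\}|\quad\text{and}\quad \Abs:=|\{t\in C:\hat y_t=\perp\}|.
\]
As usual, the functions of the sample that we integrate are assumed measurable.

\paragraph{Complexity of the function class.}
A \emph{sample} is a sequence $S=((x_1,y_1),\ldots,(x_m,y_m))$, possibly with repetitions. The set of \emph{patterns} of a class $V\subseteq\Fcal$ on $S$ is
\[
\Pi(V,S):=\{(f(x_1),\ldots,f(x_m)):f\in V\}\subseteq\{0,1\}^m.
\]
A nonempty class has exactly one pattern on the empty sample. The VC dimension $d$ of $\Fcal$ is the largest $m$ such that $\Pi(\Fcal,S)=\{0,1\}^m$ for some $S$. The only result we import is the Sauer--Shelah lemma \cite{Sau72,She72}: for every sample $S$ of length $m$,
\begin{equation}\label{eq:sauer}
|\Pi(\Fcal,S)|\le\sum_{k=0}^d\binom mk\le(m+1)^d.
\end{equation}

\paragraph{Further notation.}
We write $V^{x\to b}:=\{f\in V:f(x)=b\}$. The sample $S+(x,y)$ is $S$ with $(x,y)$ appended, and $S_t$ is the sample formed by the first $t$ rounds. Logarithms are natural, and $\lesssim$ hides universal constants.

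\section{Main Results}\label{sec:main}

Our main result concerns the deterministic learner \algo{} of Section~\ref{sec:overview}. In both theorems, the bound on $\Mis$ holds on every run.

\begin{theorem}\label{thm:main}
Suppose that $\Fcal$ has VC dimension $d$, and let $T\ge2$ and $\alpha\in[0,1)$. Against every oblivious adversary, \algo{} with $\beta=T^{\alpha-1}$ satisfies
\[
\Mis\le 3T^{\alpha}\quad\text{and}\quad \Ebb[\Abs]\le\frac{8d}{1-\alpha}\,\log(eT)\cdot T^{1-\alpha}.
\]
\end{theorem}

For $\alpha\le1/3$, the second bound is at most $12d\log(eT)\,T^{1-\alpha}$. Hence Theorem~\ref{thm:main} gives \eqref{eq:YB} on its whole range, with universal constants. (For $T=1$, any learner that does not abstain satisfies \eqref{eq:YB}.) In \cite{YB26} the guarantee is attained by the algorithm \textsc{AbstainBoost}. We replace that algorithm and do not reanalyze it.

The variant with restarts, described in Section~\ref{sec:restart}, saves the logarithm.

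\begin{theorem}\label{thm:sharp}
Suppose that $\Fcal$ has VC dimension $d\ge1$, and let $T\ge2$ and $\alpha\in[0,1)$. Against every oblivious adversary, \ralgo{} with $\beta=T^{(\alpha-1)/4}$ and $B=\lceil dT^{1-\alpha}\rceil$ satisfies
\[
\Mis\le\frac{8}{1-\alpha}\,T^{\alpha}\quad\text{and}\quad \Ebb[\Abs]\le\frac{18d}{(1-\alpha)^2}\,T^{1-\alpha}.
\]
\end{theorem}

For each fixed $\alpha$, this is the tradeoff obtained and shown to be optimal in \cite{BEGNY26}.

\subsection{Overview of the algorithm}\label{sec:overview}

We treat each pattern on the past instances as an expert, and multiply its weight by $\beta\in(0,1)$ for each label it gets wrong. The total weight of a class $V$ on a sample $S$ is thus
\[
W(V,S):=\sum_{h\in\Pi(V,S)}\beta^{\,e_S(h)},\qquad\text{where}\quad e_S(h):=|\{i:h_i\neq y_i\}|.
\]
A pattern is counted once, however many functions induce it. When $x_t$ arrives, a pattern votes for the label $b$ if some function inducing it has value $b$ at $x_t$. It may therefore cast its full weight for both labels. The learner follows the heavier label, unless both labels receive more than half of the total weight.

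\begin{algorithm}[ht]
\caption{\algo}\label{alg:main}
\DontPrintSemicolon
\KwIn{penalty $\beta\in(0,1)$}
\For{$t=1,\ldots,T$}{
Receive $x_t$ and let $w_b=W(\Fcal^{x_t\to b},S_{t-1})$ for $b\in\{0,1\}$\;
\lIf{$\min(w_0,w_1)>\frac12W(\Fcal,S_{t-1})$}{abstain}
\lElse{predict a label $b$ with the largest $w_b$, breaking ties toward $0$}
Receive $y_t$\;
}
\end{algorithm}

\section{Abstention learning with weighted patterns}\label{sec:weights}

\paragraph{Two facts about the weight.}
Fix $T\ge2$ and $\beta\in(0,1)$, and set
\[
L:=\frac{2d\log T}{\log(1/\beta)},\qquad\text{so that}\quad (T+1)^d\le T^{2d}=\beta^{-L}.
\]
First, suppose that $f^\star\in V\subseteq\Fcal$, and that $S$ is labeled by $f^\star$ and has length at most $T$. The pattern of $f^\star$ has weight $1$ and no pattern has more, so \eqref{eq:sauer} gives
\begin{equation}\label{eq:range}
1\le W(V,S)\le|\Pi(V,S)|\le\beta^{-L}.
\end{equation}
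Second, sorting the patterns on $S+(x,y)$ by their last entry gives
\begin{equation}\label{eq:step}
W(V,S+(x,y))=W(V^{x\to y},S)+\beta\,W(V^{x\to1-y},S)\le(1+\beta)\,W(V,S),
\end{equation}
where the inequality holds because $W$ is monotone in the class. These facts control the mistakes. Each round raises the total weight by a factor of at most $1+\beta$, each mistake roughly halves it, and it never falls below $1$.

\paragraph{The weight of the wrong label.}
The learner can abstain only if the wrong label has a majority. On clean rounds this is unlikely, whatever has been injected.

\begin{lemma}\label{lem:wrong}
Fix a class $V$ with $f^\star\in V\subseteq\Fcal$. Let $S+(x,y)$ be a sample of length $m\le T$ labeled by $f^\star$. Suppose that its instances at $n$ prescribed positions, including the last, are i.i.d., and that its other instances are fixed. Then
\[
\Ebb\left[\frac{W(V^{x\to1-y},S)}{W(V,S)}\right]\le\frac{2L}{\beta n}.
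\]
\end{lemma}

The reason is that there are only $\beta^{-L}$ patterns, so a pattern drawn according to its weight makes at most $L$ errors on average. By symmetry, the last position receives at most a $1/n$ share of them. The lemma and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}.

\section{Restarting procedure}\label{sec:restart}

This section is needed only for Theorem~\ref{thm:sharp}. Algorithm~\ref{alg:main} needs a very small $\beta$ to limit the growth of the weight, and pays for it in Lemma~\ref{lem:wrong}. We can stop this growth by freezing the sample during a block of rounds and using new labels only to restrict the class. A larger $\beta$ then becomes affordable. In turn, the learner can insist that each mistake multiply the weight by at most $\beta$, which leaves room for only $L$ mistakes per block. The analysis is in Appendix~\ref{app:sharp}.

\begin{algorithm}[ht]
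\caption{\ralgo}\label{alg:restart}
\DontPrintSemicolon
\KwIn{penalty $\beta\in(0,1)$, block length $B\ge1$}
Split $[T]$ into consecutive blocks of $B$ rounds, the last one possibly shorter\;
\For{each block}{
Let $S$ be the sample formed by all earlier blocks, and set $V\gets\Fcal$\;
\For{each round $t$ of the block}{
Receive $x_t$ and let $w_b=W(V^{x_t\to b},S)$ for $b\in\{0,1\}$\;
\lIf{$\min(w_0,w_1)>\beta\,W(V,S)$}{abstain}
\lElse{predict a label $b$ with the largest $w_b$, breaking ties toward $0$}
Receive $y_t$ and set $V\gets V^{x_t\to y_t}$\;
}
}
\end{algorithm}

\section{Conclusion}\label{sec:conclusion}

Against oblivious injections, a weighted vote over patterns learns every VC class without knowledge of $\mu$, and with restarts it does so at the optimal rate. The papers \cite{YB26,BEGNY26} also contain separate theorems for two other models, which we do not reprove.

\paragraph{Adaptive adversaries.}
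Lemma~\ref{lem:wrong} relies on the clean instances remaining exchangeable given the injected ones. This can fail when the adversary reacts to the stream, for instance by repeating clean instances. To our knowledge, the question from \cite{YB26} of whether all VC classes can be learned against such adversaries is still open.

\paragraph{Censored feedback.}
Our weights use every past label, including those of rounds on which the learner abstained. It would be interesting to find an equally short proof when these labels are hidden.

\appendix

\section{Proofs of Section~\ref{sec:weights}}\label{app:main}

We first bound the weight of the wrong label.

\begin{proof}[Proof of Lemma~\ref{lem:wrong}]
Write $S'=S+(x,y)$. Given $S'$, draw a pattern $h\in\Pi(V,S')$ with probability $\beta^{e_{S'}(h)}/W(V,S')$, and let $p_i=p_i(S')$ be the probability that $h$ errs at position $i$. Then $\sum_ip_i=\Ebb_h[e_{S'}(h)]$. By Jensen's inequality and \eqref{eq:range},
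\[
\beta^{-\sum_ip_i}\le\Ebb_h\big[\beta^{-e_{S'}(h)}\big]=\frac{|\Pi(V,S')|}{W(V,S')}\le\beta^{-L},
\]
so $\sum_ip_i\le L$ for every realization of $S'$.

If $i$ is one of the $n$ i.i.d.\ positions, swapping examples $i$ and $m$ preserves the law of $S'$ and exchanges $p_i$ with $p_m$. Thus these $n$ positions have the same $\Ebb[p_i]$, and $\Ebb[p_m]\le L/n$. Finally, the patterns that err at position $m$ make up the second summand in \eqref{eq:step}, so
\[
p_m=\frac{\beta\,W(V^{x\to1-y},S)}{W(V,S')}\ge\frac\beta2\cdot\frac{W(V^{x\to1-y},S)}{W(V,S)}.
\]
Taking expectations proves the lemma.
\end{proof}

The main theorem now follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W_t=W(\Fcal,S_t)$, so that $W_0=1$. With $\beta=T^{\alpha-1}$, we have $L=2d/(1-\alpha)$.

\medskip\noindent\textbf{Misclassification error.}
By \eqref{eq:step}, every round has $W_t\le(1+2\beta)W_{t-1}$. On a mistake, $w_{y_t}=\min(w_0,w_1)\le W_{t-1}/2$, so $W_t=w_{y_t}+\beta w_{1-y_t}\le\frac12(1+2\beta)W_{t-1}$. Together with \eqref{eq:range}, this gives
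\[
1\le W_T\le2^{-\Mis}(1+2\beta)^T\le 2^{-\Mis}e^{2\beta T}.
\]
Hence $\Mis\le2\beta T/\log2\le3T^\alpha$.

\medskip\noindent\textbf{Abstention error.}
Let $t$ be the $n$-th clean round. An abstention at $t$ requires $w_{1-y_t}/W_{t-1}>1/2$. By Markov's inequality and Lemma~\ref{lem:wrong} with $V=\Fcal$ and $S=S_{t-1}$, this has probability at most $4L/(\beta n)$. Therefore
\[
\Ebb[\Abs]\le\frac{4L}{\beta}\sum_{n=1}^T\frac1n\le\frac{8d}{1-\alpha}\,\log(eT)\cdot T^{1-\alpha}.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:restart}}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Here $\beta^{-4}=T^{1-\alpha}$ and $L=8d/(1-\alpha)$. The class $V$ in Algorithm~\ref{alg:restart} always contains $f^\star$.

\medskip\noindent\textbf{Misclassification error.}
Within a block, $W(V,S)$ never increases, and each mistake multiplies it by at most $\beta$. By \eqref{eq:range}, a block has at most $L$ mistakes. The first block has none, because there $S$ is empty and the weight starts at $1$. There are fewer than $T/B$ other blocks, so $\Mis\le LT/B\le8T^\alpha/(1-\alpha)$.

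\medskip\noindent\textbf{Abstention error.}
Let $t$ be the $n$-th clean round, with $n>B$. At least $n-B$ clean rounds lie in earlier blocks, and hence in $S$. Condition on the instances of the current block that precede round $t$. This fixes $V$ and, since the adversary is oblivious, leaves the joint law of $S$ and $x_t$ unchanged. So Lemma~\ref{lem:wrong} applies to $S+(x_t,y_t)$, which has at least $n-B+1$ i.i.d.\ positions.

An abstention at $t$ requires $w_{1-y_t}/W(V,S)>\beta$. By Markov's inequality, this has probability at most $2L/(\beta^2(n-B+1))$. Counting each of the first $B$ clean rounds as an abstention, we get
\[
\Ebb[\Abs]\le B+\frac{2L}{\beta^2}\sum_{k=2}^{T}\frac1k\le B+\frac{2L\log T}{\beta^2}.
\]
Since $2\log u\le u$ for all $u>0$, we have $(1-\alpha)\log T=2\log(\beta^{-2})\le\beta^{-2}$. Also $B\le2dT^{1-\alpha}$, so
\[
\Ebb[\Abs]\le2dT^{1-\alpha}+\frac{16d}{(1-\alpha)^2}\,\beta^{-4}\le\frac{18d}{(1-\alpha)^2}\,T^{1-\alpha}.\qedhere
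\]
\end{proof}

\end{document}
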